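\documentclass[11pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\du}{\overline{d}}
\newcommand{\dl}{\underline{d}}
\newcommand{\avg}[1]{\langle #1\rangle_k}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Converse Theorems and Exact Sensing Capacities\\
for Pairwise Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many randomly placed sensors of bounded range are
needed to recover a binary pairwise Markov random field on a
two-dimensional grid to within Hamming distortion $D$. Rachlin, Negi and
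Khosla bounded the sensing capacity of this model from below. For every
such field, sensing function and discrete noise, we determine the largest
rate at which the error probability decays exponentially. We prove that
this rate is the sensing capacity itself when the sensors compute weighted
sums, more generally when their noiseless outputs determine the field, and
for arbitrary sensors when targets are sufficiently sparse. These results
exclude one value of $D$, the distortion left by noiseless sensors at all
positions, which is zero in the first two cases. For weighted sums, the
number of sensors needed per position as $D\to0$ is
$\ce^{-1}\ln(1/D)+O(\ln\ln(1/D))$, where $\ce$ depends only on the sensor.
For noise of full support, the earlier bound asks for at least order
$D^{-1}\ln(1/D)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how many noisy sensors of limited range must be scattered over a
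spatially structured environment before it can be reconstructed to a
prescribed accuracy. The question arises whenever a large map of discrete
targets is inferred from local measurements. Rachlin, Negi and Khosla
\cite{RNK05} gave it a precise form. Targets on a $k\times k$ grid form a
binary pairwise Markov random field, $n$ sensors are placed independently
and uniformly, and the network is regarded as an encoder of rate
$R=k^2/n$. The sensing capacity $C(D)$ is the largest rate at which all
but a fraction $D$ of the positions can be recovered with probability
tending to one. Their main theorem is a lower bound $C_{LB}(D)$, obtained
from a union bound over joint types. It leaves the value of $C(D)$ open.

We replace this bound by a threshold $C_-(D)$, the rate at which the
least probability of error for one position of the infinite grid crosses
$D$, and we prove converses. Let $D_0$ be the distortion that remains when
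every position holds a noiseless sensor. All results concern random
placement, and they include fields with two coexisting phases.
\begin{itemize}
\item For every sensing function and every $D\neq D_0$, the largest rate
with exponentially decaying error probability is exactly $C_-(D)$. We
also bound $C(D)$ from above for every sensing function
(Theorem~\ref{thm:general}).
\item For a class of sensors that we call resolving, $C(D)=C_-(D)$ at
every $D\ne D_0$. Above this rate the error probability tends to one, or
is asymptotically at least $1/2$ if phases coexist. The class contains
all sensors with $D_0=0$, all weighted sums, and all sensors on
sufficiently sparse fields (Theorem~\ref{thm:exact}).
\item For weighted sums, $C(D)\sim\ce/\ln(1/D)$ as $D\to0$, with a
constant $\ce$ that does not depend on the field
(Theorem~\ref{thm:small}). For noise of full support
$C_{LB}(D)=O(D/\ln(1/D))$, so the gain is at least of order $1/D$.
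\end{itemize}
We do not decide whether $C(D)=C_-(D)$ for sensors that are not resolving.
An example shows that for them the outcome can depend on $k$ modulo $3$.

Sensing capacity was introduced in \cite{RNK04} and developed in
\cite{RNKIPSN,RNK11}. These papers treat independent targets and give
lower bounds built on the same divergence as $C_{LB}$. Aeron, Zhao and
Saligrama \cite{AZS} derived upper bounds from Fano's inequality for
independent signals and linear sensors in Gaussian noise. We know of no
earlier matching converse for the model of \cite{RNK05}. The least error
per position, and its approximation by sliding windows, are familiar from
denoising \cite{DUDE}. The work closest to our converse is that of El
Alaoui and Montanari \cite{EM}. For independent labels and pairwise
observations on amenable graphs, they showed that local estimators attain
the optimal expected risk if a fraction $\varepsilon$ of the labels is
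revealed, for almost every $\varepsilon>0$. We borrow their comparison of
the entropy of a boundary with the information supplied by a volume. Here
no labels are revealed, the targets are dependent, and the criterion is
the probability of excess distortion. Rebeschini and van Handel \cite{RvH}
showed that conditioning on local observations can create long-range
order. This is the obstruction that resolving sensors avoid.

Section~\ref{sec:model} describes the model and the known facts that we
use. Section~\ref{sec:theorems} states and proves the capacity theorems.
Section~\ref{sec:examples} evaluates them and compares them with $C_{LB}$.

\section{Sensor Network Model}\label{sec:model}

Logarithms are natural. We write $B_r=\{v\in\Z^2:\|v\|_\infty\le r\}$, and
$\bF_A$ for the restriction of a field $\bF$ to a set $A$. Distances are
in the maximum norm. A function is \emph{local} if it depends on finitely
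many positions. A probability is \emph{exponentially small} if it is at
most $e^{-ak^2}$ for some $a>0$ and all large $k$.

The target field $\bF$ assigns a bit $F_h$ to each position of the
$k\times k$ torus. With $\sigma_h=2f_h-1$, its distribution is
\begin{equation}\label{eq:ising}
P_k(\boldsymbol f)\propto
\exp\Big(J\sum_{\{h,v\}}\sigma_h\sigma_v+b\sum_h\sigma_h\Big),
\end{equation}
where the first sum runs over the edges of the grid, and $J,b$ are any
real numbers. Each field of \cite{RNK05} has this form, since it places a
positive function on each position and the positive symmetric function
$P_{F|F'}(f_h|f_v)P_{F|F'}(f_v|f_h)$ on each edge.

A sensor at $h$ covers $h+\cs$, where $\cs$ is a finite nonempty set, for
instance a disc as in \cite{RNK05}. We fix an integer $c\ge1$ with
$\cs\subset B_c$. The ideal output is $X_h=\Psi(\bF_{h+\cs})\in\cx$, and
the sensor reports $y\in\cy$ with probability $W(y|X_h)$, independently of
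the other sensors given $\bF$. Both alphabets are finite. We assume that
the distributions $W(\cdot|x)$ are distinct, which can always be arranged
by merging values of $\Psi$. A \emph{weighted-sum sensor} has
$X_h=\sum_{v\in\cs}w_vF_{h+v}$, with real weights that are not all zero,
and gives distinct sums distinct output distributions. This includes a
one-bit detector whose alarm probability increases strictly with the sum.

At rate $R$, we place $n=\lceil k^2/R\rceil$ sensors independently and
uniformly. The decoder sees their positions and reports, and it errs if
its estimate differs from $\bF$ in at least $Dk^2$ positions, where
$0<D<1$. Let $P_e$ be the least probability of error, averaged over field,
placement and noise. Randomizing the decoder does not lower it. The
\emph{sensing capacity} $C(D)$ is the supremum of the rates at which
$P_e\to0$ as $k\to\infty$. We let $C_{\exp}(D)$ be the supremum of the
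rates at which $P_e$ is exponentially small. An empty supremum is zero.

Let $\cg$ be the set of translation-invariant Gibbs measures on
$\{0,1\}^{\Z^2}$ for the interaction (\ref{eq:ising}). It is nonempty,
convex and weakly compact. Given all other bits, a bit takes either value
with probability at most $\rho=(1+e^{-8|J|-2|b|})^{-1}<1$. Hence for
$\mu\in\cg$ and finite $A$,
\begin{equation}\label{eq:energy}
(1-\rho)^{|A|}\le\mu(\bF_A=\boldsymbol f_A\,|\,\bF_{A^c})\le\rho^{|A|}.
\end{equation}
Identify the torus with a square $\Lambda\subset\Z^2$. Replacing the $2k$
edges that wrap around by the $4k$ edges that leave $\Lambda$ changes the
exponent in (\ref{eq:ising}) by at most $6|J|k$. Therefore
\begin{equation}\label{eq:compare}
e^{-12|J|k}\le
\frac{P_k(\boldsymbol f)}{\mu(\bF_\Lambda=\boldsymbol f)}\le e^{12|J|k}.
\end{equation}
For a local function $\ell$, let $\avg{\ell}$ be its average over the
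$k^2$ translates of $\bF$ on the torus. We use three known facts.

(F1) For each $\epsilon>0$, the probability that $\avg{\ell}$ is at
distance at least $\epsilon$ from $\{\mu(\ell):\mu\in\cg\}$ is
exponentially small. Indeed, the empirical field of a measure in $\cg$
obeys a large deviation principle at speed $k^2$ \cite{FO}, whose rate
function vanishes exactly on $\cg$ \cite[Ch.~15]{Georgii}. Inequality
(\ref{eq:compare}) transfers this to the torus.

(F2) The set $\cg$ has one element, except when $b=0$ and $J$ exceeds the
critical coupling. In that case, called \emph{coexistence}, $\cg$ consists
of the mixtures of two measures $\mu^\pm$ with
$\mu^\pm(\sigma_0)=\pm m_*$ and $m_*>0$. See \cite[Ch.~3]{FV} and
\cite{GH}. For $J<0$ there are at most two extremal Gibbs measures
\cite{GH}, and a unit shift exchanges them, so only one Gibbs measure is
translation invariant.

(F3) At coexistence, the absolute value of the average spin in a
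$k\times k$ square with free boundary tends to $m_*$ in probability. This
is a weak form of the large deviation estimate in \cite{CGMS}.

\section{Sensor Network Capacity Theorems}\label{sec:theorems}

The proof in \cite{RNK05} compares the true field with every distant
field, and decodes to the most likely one. Our argument differs in two
ways. We decode each position separately, from the sensors near it. For
the converse, we reveal the field along thin corridors, which cuts the
problem into independent blocks, and then show that for resolving sensors
the corridors are worth no more than an arbitrarily small density of
extra sensors. We first define the quantities in the theorems.

\emph{The Poisson network:} In the network of density $\alpha$, on the
torus or on $\Z^2$, the positions hold independent Poisson$(\alpha)$
numbers of sensors. Let $N_{h,y}$ count the sensors at $h$ that report
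$y$, and put $Y_h=(N_{h,y})_{y\in\cy}$. These counts are a sufficient
statistic. Given $\bF$, they are independent Poisson variables with means
$\alpha W(y|X_h)$. If $\alpha_1<1/R<\alpha_2$, then outside an event of
exponentially small probability the network of density $\alpha_1$ has
fewer than $n$ sensors and that of density $\alpha_2$ has more. A decoder
can discard sensors, so the least error probabilities $P_e^{\alpha}$ of
Poisson networks on the torus satisfy
\begin{equation}\label{eq:poisson}
P_e^{\alpha_2}-e^{-ak^2}\le P_e\le P_e^{\alpha_1}+e^{-ak^2}
\end{equation}
for some $a>0$ and large $k$. Poisson networks have two further
properties.

(P1) For finite $A$, the distribution of $\bF_A$ given $(\bY,\bF_{A^c})$
is proportional to the product of the factors of (\ref{eq:ising}) that
involve $A$ and the likelihoods of the sensors whose coverage meets $A$.
It depends only on data within distance $2c$ of $A$. It is given by the
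same formula on a large torus and under every $\mu\in\cg$.

(P2) The torus average of a bounded local function of $(\bF,\bY)$ is
within any fixed $\epsilon>0$ of its conditional mean given $\bF$, except
with exponentially small probability. To see this, split the torus into a
bounded number of classes in each of which the terms are conditionally
independent, and apply Hoeffding's inequality to each class. The function
may also use independent randomness attached to the positions.

\emph{The local distortions:} On $\Z^2$, with $\bF\sim\mu$, the least
probability of error in estimating $F_v$ from data $V$ is
$e_\mu(F_v|V)=E\min_{i\in\{0,1\}}\Pr[F_v=i|V]$. Additional data cannot
increase it, and Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
e_\mu(F_v|V)-e_\mu(F_v|V,Z)\le\sqrt{I(F_v;Z|V)/2}.
\end{equation}
For the network of density $\alpha$, define
\[
\du_{\mu,r}(\alpha)=e_\mu(F_0|\bY_{B_r}),\qquad
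\dl_{\mu,r}(\alpha)=e_\mu(F_0|\bY,\bF_{B_r^c}).
\]
Both are determined by the marginal of $\mu$ on $B_{r+2c}$. As $r$ grows,
the first decreases to $\du_\mu(\alpha)=e_\mu(F_0|\bY)$, by martingale
convergence, and the second increases to a limit
$\dl_\mu(\alpha)\le\du_\mu(\alpha)$. Put $\du=\sup_{\mu\in\cg}\du_\mu$ and
$\dl=\sup_{\mu\in\cg}\dl_\mu$. All these functions are nonincreasing in
$\alpha$. The quantities $\du_{\mu,r}$ and $\du_\mu$ are infima of error
probabilities of local rules. They are thus upper semicontinuous in $\mu$
and attain their maxima on $\cg$. Finally, let
\begin{equation}\label{eq:thresholds}
C_-(D)=\sup\{R:\du(1/R)<D\},\qquad C_+(D)=\sup\{R:\dl(1/R)\le D\},
\end{equation}
and let $D_0=\sup_{\mu\in\cg}e_\mu(F_0|\bX)$, where $\bX=(X_h)_{h\in\Z^2}$.
Since $\bY$ is a noisy version of $\bX$, we have $\du\ge D_0$.

\emph{Extra sensors:} For $\alpha<\alpha'$, we build the network of
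density $\alpha'$ from $\bY$ and an independently placed extra network
$\bY'$ of density $\alpha'-\alpha$. At each position we generate an
infinite list of conditionally independent reports, and $Y'_h$ is an
initial segment of Poisson length. For a translate $Q$ of $B_r$, let $U_Q$
consist of the first $m$ entries of each list in $Q$. Call $Q$
\emph{saturated} if each of its positions holds at least $m$ extra
sensors, so that $U_Q$ is observed. This event has a probability $\pi>0$.
It is independent of $\bF$, $\bY$, the lists, and the extra sensors
outside $Q$. Because the distributions $W(\cdot|x)$ are distinct, $\bX_Q$
can be estimated from $U_Q$ with error probability tending to zero as
$m\to\infty$. In particular $H(\bX_Q|U_Q)\to0$.

Two lemmas prepare the first theorem. One rules out flat pieces of $\du$,
and the other shows that both phases occur on the torus.

\begin{lemma}\label{lem:strict}
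If $D\ne D_0$ and $R>C_-(D)$, then $\du(1/R)>D$.
\end{lemma}

\begin{IEEEproof}
This is clear if $D<D_0$, so let $D>D_0$. Put $\alpha=1/R$ and
$\alpha'=1/R'$, where $C_-(D)<R'<R$. Some $\mu\in\cg$ has
$\du_\mu(\alpha')\ge D$, and then $\du_\mu(\alpha)\ge D>e_\mu(F_0|\bX)$.
Choose $r$, and then $m$, so that $e_\mu(F_0|U_{B_r})<\du_\mu(\alpha)$.
Estimate $F_0$ from $U_{B_r}$ if $B_r$ is saturated, and from $\bY$
otherwise. This gives
\[
D\le\du_\mu(\alpha')\le\pi\,e_\mu(F_0|U_{B_r})+(1-\pi)\du_\mu(\alpha)
<\du_\mu(\alpha).
\]
\end{IEEEproof}

\begin{lemma}\label{lem:phases}
At coexistence, for each local $\ell$, each $\epsilon>0$ and either sign,
$\liminf_k\Pr[\,|\avg{\ell}-\mu^\pm(\ell)|<\epsilon\,]\ge1/2$.
\end{lemma}

\begin{IEEEproof}
The torus arises from the free square by adding ferromagnetic edges. By
Griffiths' inequality \cite[Ch.~3]{FV} and (F3),
$\liminf E[\avg{\sigma_0}^2]\ge m_*^2$. By (F1), for each $\eta>0$ we have
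$|\avg{\sigma_0}|\le m_*+\eta$ with probability tending to one. Hence
$|\avg{\sigma_0}|\to m_*$ in probability, and the two signs are equally
likely by symmetry. Choose $t$ so that $\ell-t\sigma_0$ has the same mean
under $\mu^+$ and $\mu^-$. By (F1) and (F2), $\avg{\ell}-t\avg{\sigma_0}$
tends to that mean in probability, and the claim follows.
\end{IEEEproof}

\begin{theorem}[Arbitrary sensing functions]\label{thm:general}
For every field (\ref{eq:ising}), every $\Psi$ and $W$, and $0<D<1$, the
following hold.
\begin{enumerate}
\item[(a)] If $R<C_-(D)$, then $P_e$ is exponentially small. This is
achieved by estimating each position from the sensors within a fixed
distance of it.
\item[(b)] If $R>C_-(D)$ and $D\ne D_0$, then $P_e\ge e^{-Kk}$ for some
constant $K$ and all large $k$.
\item[(c)] If $R>C_+(D)$, then $1-P_e$ is exponentially small away from
coexistence, and $\liminf_kP_e\ge1/2$ at coexistence.
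\end{enumerate}
Consequently $C_-(D)\le C(D)\le C_+(D)$, and $C_{\exp}(D)=C_-(D)$ for
$D\ne D_0$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:poisson}) and Lemma~\ref{lem:strict}, it suffices to prove the
three conclusions for a Poisson network whose density satisfies,
respectively, $\du(\alpha)<D$, $\du(\alpha)>D$ and $\dl(\alpha)>D$.

(a) The sets $\{\mu:\du_{\mu,r}(\alpha)<D\}$ are open, increase with $r$
and cover $\cg$. By compactness, $\max_\mu\du_{\mu,r}(\alpha)<D$ for some
$r$. A randomized rule $g$ assigns to each value of $\bY_{B_r}$ a
probability of announcing $F_0=1$. Let $\ell_g(\boldsymbol f)$ be its
error probability given $\bF=\boldsymbol f$, which is a local function.
The rules form a compact convex set in the product topology, and
$\mu(\ell_g)$ is affine and continuous in each of $\mu$ and $g$. The
minimax theorem \cite{Sion} yields one rule $g$ with
\[
\max_{\mu\in\cg}\mu(\ell_g)=\max_{\mu\in\cg}\du_{\mu,r}(\alpha)<D.
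\]
Apply $g$ at every position of the torus, with independent randomization.
By (P2) and (F1), the fraction of errors is less than $D$ except with
exponentially small probability.

(b) Choose $\mu$ with $\du_\mu(\alpha)>D$, and fix a decoder for the
torus. With probability at least $e^{-4c\alpha k}$, no sensor lies in the
$c$ outermost layers of $\Lambda$. On this event no coverage wraps around,
and the decoder becomes a function of the counts in the inner square.
Given $\bF_\Lambda$, these counts have the same distribution on the torus
and in the plane. Use this function in the plane under $\mu$, and let
$\Delta$ be its fraction of errors in $\Lambda$. Each position is wrong
with probability at least $\du_\mu(\alpha)$, and $\Delta\le1$. Thus
$\Pr[\Delta\ge D]\ge\du_\mu(\alpha)-D$, and (\ref{eq:compare}) gives
\[
P_e^\alpha\ge e^{-(4c\alpha+12|J|)k}\big(\du_\mu(\alpha)-D\big).
\]

(c) Choose $\mu$ and $r$ with $\dl_{\mu,r}(\alpha)>D$. For $M>r$, put
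$T=2M+2c+1$ and
\[
\psi=\sum_{v\in B_M}\min_i\Pr[F_v=i\,|\,\bY,\bF_{B_M^c}],\qquad
\ell(\boldsymbol f)=T^{-2}E[\psi\,|\,\bF=\boldsymbol f].
\]
By (P1), these are local functions that do not depend on $\mu$. If
$v\in B_{M-r}$, then $v+B_r\subset B_M$, so the corresponding term of
$\psi$ has mean at least $\dl_{\mu,r}(\alpha)$. Hence
$\mu(\ell)\ge T^{-2}|B_{M-r}|\,\dl_{\mu,r}(\alpha)$. We fix $M$ and
$\epsilon>0$ such that $\mu(\ell)>D+4\epsilon$.

On the torus, let $\psi_h$ be the translate of $\psi$ to $h$, and let
$\Gamma=\{0,T,\ldots,(\lfloor k/T\rfloor-1)T\}^2$. Fix a deterministic
decoder, with fraction of errors $\Delta$, and an offset $s$. The blocks
$s+z+B_M$, $z\in\Gamma$, are more than $2c$ apart, so no edge or coverage
meets two of them. Condition on $\bY$ and on the field outside the blocks.
The estimate is then fixed, and the fields in the blocks are independent.
So the numbers of errors in the blocks are independent, lie in $[0,T^2]$,
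and have means at least $\psi_{s+z}$. Hoeffding's inequality and a union
bound over the $k^2$ offsets show that, except with exponentially small
probability,
\[
k^2\Delta\ge\sum_{z\in\Gamma}\psi_{s+z}-\epsilon k^2
\quad\text{for every }s.
\]
Averaging over $s$ gives $\Delta\ge|\Gamma|k^{-4}\sum_h\psi_h-\epsilon$.
Now apply (P2) and use $|\Gamma|T^2/k^2\to1$. We obtain
$\Delta\ge\avg{\ell}-3\epsilon$ except with exponentially small
probability, uniformly over decoders.

Away from coexistence $\cg=\{\mu\}$, and (F1) shows that
$\avg{\ell}>D+3\epsilon$ except with exponentially small probability. At
coexistence, one of $\mu^\pm(\ell)$ is at least $\mu(\ell)$. By
Lemma~\ref{lem:phases}, the same event then has probability at least
$1/2-o(1)$.
\end{IEEEproof}

We next close the gap between $C_-$ and $C_+$. Call a sensor
\emph{resolving} for a given field if
\begin{equation}\label{eq:resolving}
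\lim_{r\to\infty}I_\mu(F_0;\bF_{B_r^c}\,|\,\bX)=0
\quad\text{for every }\mu\in\cg.
\end{equation}
In words, once all ideal outputs are known, distant targets tell us
nothing more about $F_0$. This is a conditional mixing property of the
kind studied in \cite{RvH}, but it is imposed only on the ideal outputs.
It involves neither the noise level nor the rate.

A \emph{chain} is a sequence of distinct positions with consecutive
distances at most $2c$. The \emph{clusters} of a set are its classes of
positions joined by chains within the set. An edge or a coverage meets at
most one cluster. For a weighted-sum sensor and a real array $u$, write
$(\Psi u)_h=\sum_vw_vu_{h+v}$. Then
\begin{equation}\label{eq:inj}
u\ne0\text{ with finite support}\quad\Longrightarrow\quad\Psi u\ne0.
\end{equation}
Indeed, align the lexicographically first nonzero weight with the last
nonzero entry of $u$. The resulting sum has exactly one nonzero term.
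Arrays of infinite support can be invisible to the sensors. The next lemma
shows that long, nearly invisible arrays rarely fit the true field.

\begin{lemma}\label{lem:rigid}
Fix a weighted-sum sensor and an integer $m_0\ge0$. Let $\mathcal B_L$ be
the event that some $u:B_{L+c}\to\{-1,0,1\}$ has these three properties:
\begin{enumerate}
\item[(i)] $\bF+u$ takes values in $\{0,1\}$ on $B_{L+c}$;
\item[(ii)] $\Psi u$ is nonzero at no more than $m_0$ positions of $B_L$;
\item[(iii)] the support of $u$ contains a chain from $0$ to a position
outside $B_{L-c}$.
\end{enumerate}
There is $a>0$ such that $\sup_{\mu\in\cg}\mu(\mathcal B_L)\le e^{-aL}$
for all large $L$.
\end{lemma}

\begin{IEEEproof}
Call $u$ a candidate if it satisfies (ii) and (iii). For
$2c\le j\le L+c$, the ring $A_j=B_j\setminus B_{j-2c}$ has at most $16cj$
positions. The restriction of $u$ to $B_j$ is determined by $u$ on $A_j$
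and $\Psi u$ on $B_{j-c}$. For the difference of two solutions is
supported in $B_{j-2c}$, and its extension by zero is annihilated by
$\Psi$, so it vanishes by (\ref{eq:inj}). By (ii), there are at most
$(1+3^{|\cs|}|B_L|)^{m_0}$ possibilities for $\Psi u$ on $B_L$. Taking
$j=L+c$, we see that there are $e^{O(L)}$ candidates.

Property (i) prescribes $\bF$ on the support of $u$. By
(\ref{eq:energy}), for a large enough constant $K$, the probability that
some candidate with more than $KL$ nonzero entries satisfies (i) is at
most $e^{O(L)}\rho^{KL}\le e^{-L}$.

Consider a candidate with at most $KL$ nonzero entries. There are at least
$L/(4c)$ disjoint rings $A_j$ with $L/2\le j\le L$, and one of them
contains at most $4cK$ nonzero entries. For that $j$, the restriction of
$u$ to $B_j$ belongs to a deterministic list of $L^{O(1)}$ arrays, indexed
by $j$, the entries in the ring, and $\Psi u$. By (iii), each array in the
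list has at least $L/(4c)$ nonzero entries. The probability that one of
them satisfies (i) on its domain is at most $L^{O(1)}\rho^{L/(4c)}$.
\end{IEEEproof}

\begin{theorem}[Sensing capacity for resolving sensors]\label{thm:exact}
If the sensor is resolving and $D\ne D_0$, then
\begin{equation}\label{eq:capacity}
C(D)=C_{\exp}(D)=C_+(D)=C_-(D)=\sup\{R:\du(1/R)<D\},
\end{equation}
and the conclusion of Theorem~\ref{thm:general}(c) holds at every rate
above $C(D)$. The sensor is resolving in each of the following cases.
\begin{enumerate}
\item[(a)] $D_0=0$.
\item[(b)] It is a weighted-sum sensor, and $J,b$ are arbitrary. Then
$D_0=0$, so (\ref{eq:capacity}) holds for all $0<D<1$.
\item[(c)] $\Psi$ is arbitrary, and for some $q<\frac14(4c+1)^{-4}$ we
have $\mu(\bF_A\equiv1)\le q^{|A|}$ for all finite $A$ and all
$\mu\in\cg$. For any $J$, this holds once $b$ is sufficiently negative.
\end{enumerate}
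\end{theorem}

\begin{IEEEproof}
The main step is to show that (\ref{eq:resolving}) implies
\begin{equation}\label{eq:sprinkle}
\dl_\mu(\alpha)\ge\du_\mu(\alpha')\qquad
\text{for all }\mu\in\cg\text{ and }\alpha<\alpha'.
\end{equation}
Given this, let $C_-(D)<R'<R$. Then $\dl(1/R)\ge\du(1/R')>D$ by
Lemma~\ref{lem:strict}. Hence $C_+(D)\le C_-(D)$, and
Theorem~\ref{thm:general} gives (\ref{eq:capacity}) and the converse.

To prove (\ref{eq:sprinkle}), fix $\epsilon>0$. By martingale convergence
and (\ref{eq:resolving}), we can choose $r$ with
\begin{equation}\label{eq:chooser}
H(F_0|\bX_{B_r})-H(F_0|\bX,\bF_{B_r^c})\le\epsilon.
\end{equation}
Then choose $m$ with $H(\bX_{B_r}|U_{B_r})\le\epsilon$. This fixes the
probability $\pi>0$ of saturation. For odd $t$, define $L$ by
$2L+1=t(2r+1)$, and tile $B_L$ by translates $Q_1,\ldots,Q_{t^2}$ of
$B_r$. Let $Z$ be the field on $B_{L+2c}\setminus B_L$, and let
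$V_j=(\bY,\bY'_{Q_1},\ldots,\bY'_{Q_{j-1}})$. The chain rule gives
\[
\sum_{j=1}^{t^2}I(Z;\bY'_{Q_j}|V_j)\le H(Z)=O(t).
\]
For large $t$, some term is therefore at most $\pi\epsilon$. Write $Q$ and
$V$ for the corresponding $Q_j$ and $V_j$, and $v$ for the center of $Q$.
Conditioning on the numbers of extra sensors in $Q$ shows that
$I(Z;\bY'_Q|V)\ge\pi I(Z;U_Q|V)$. Thus
\[
I(Z;\bX_Q|V)\le I(Z;U_Q|V)+H(\bX_Q|U_Q)\le2\epsilon.
\]
Next, $Z$ is a function of $\bF_{Q^c}$, and $V$ is independent of $\bF$
given $\bX$. By translation invariance and (\ref{eq:chooser}),
\[
I(Z;F_v|V,\bX_Q)\le H(F_v|\bX_Q)-H(F_v|\bX,\bF_{Q^c})\le\epsilon.
\]
Adding the last two bounds gives $I(Z;F_v|V)\le3\epsilon$. Since
$B_L\subset v+B_{2L}$, property (P1) and (\ref{eq:pinsker}) yield
\begin{align*}
\dl_{\mu,2L}(\alpha)&\ge e_\mu(F_v|\bY,\bF_{B_L^c})
=e_\mu(F_v|\bY,Z)\ge e_\mu(F_v|V,Z)\\
&\ge e_\mu(F_v|V)-\sqrt{3\epsilon/2}
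\ge\du_\mu(\alpha')-\sqrt{3\epsilon/2}.
\end{align*}
The last step holds because $V$ is part of the network of density
$\alpha'$. This proves (\ref{eq:sprinkle}). It remains to treat the three
cases.

(a) If $D_0=0$, then under each $\mu$ the bit $F_0$ is almost surely a
function of $\bX$. The information in (\ref{eq:resolving}) is zero.

(b) Suppose that a binary pattern on $B_{L+c}$ has the same ideal outputs
on $B_L$ as $\bF$, but differs from $\bF$ at $0$. Subtract $\bF$ from it,
keep the cluster of $0$ in the support of the difference, and call the
result $u$. Each coverage meets at most one cluster, so $\Psi u=0$ on
$B_L$. If $u$ were supported in $B_{L-c}$, this would contradict
(\ref{eq:inj}). So $\mathcal B_L$ occurs with $m_0=0$. By
Lemma~\ref{lem:rigid}, $e_\mu(F_0|\bX_{B_L})\le e^{-aL}$, and $D_0=0$.

(c) We adapt the exchange argument of van den Berg \cite{vdB}. Let
$\bF\sim\mu$, and let $\bF'$ be a conditionally independent copy of $\bF$
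given $\bX$. Let $A$ be the cluster of $0$ in $\{h:F_h\ne F'_h\}$, with
$A$ empty if $F_0=F'_0$. Along a chain of $j$ disagreements, one of the
two fields has at least $j/2$ targets. Both fields have distribution
$\mu$, so such a chain starts at $0$ with probability at most
$2(4c+1)^{2j}2^jq^{j/2}$. This tends to zero, and $A$ is almost surely
finite.

Condition on $\bX$ and on both fields outside $B_r$. The two patterns in
$B_r$ are then independent, and each has its Gibbs weight, restricted to
the patterns that produce $\bX$. When $A\subset B_r$, exchange the two
fields on $A$. On each position, edge and coverage, this either exchanges
the two local patterns or leaves both unchanged. It is therefore an
involution that preserves $\bX$ and the product of the weights. It changes
the sign of $F_0-F'_0$. Since $E[F'_0|\bX,\bF_{B_r^c}]=E[F_0|\bX]$, we get
\[
E\big|E[F_0|\bX,\bF_{B_r^c}]-E[F_0|\bX]\big|
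\le\Pr[A\not\subset B_r]\longrightarrow0.
\]
Uniform continuity of the binary entropy gives (\ref{eq:resolving}).
Finally, the conditional probability of a target given all other bits is
at most $(1+e^{-2b-8|J|})^{-1}$. This number can serve as $q$ when $b$ is
sufficiently negative.
\end{IEEEproof}

Formula (\ref{eq:capacity}) can be checked on finite windows. For any
sensor and any $r$, the inequality $\max_\mu\du_{\mu,r}(1/R)<D$ shows that
$R\le C(D)$, and $\sup_\mu\dl_{\mu,r}(1/R)>D$ shows that $R\ge C(D)$.
Under the hypotheses of Theorem~\ref{thm:exact}, every rate $R\ne C(D)$
satisfies one of these inequalities for some finite $r$.

For weighted sums at small distortion, the capacity can be evaluated
further. For two arrays of ideal outputs that differ at finitely many
positions, let
\begin{equation}\label{eq:CH}
\ce(\boldsymbol x,\boldsymbol x')=\sup_{0<s<1}\sum_h
\Big(1-\sum_yW(y|x_h)^sW(y|x'_h)^{1-s}\Big).
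\end{equation}
This is the Chernoff--Hellinger divergence, which Abbe and Sandon
\cite{AS} used to test between Poisson vectors. Let $\ce$ be its minimum
over the outputs of pairs of fields on $\Z^2$ that differ on a finite
nonempty set. Put
$\kappa=\min_{x\ne x'}\big(1-\sum_y\sqrt{W(y|x)W(y|x')}\big)>0$. By
(\ref{eq:inj}), the outputs of such a pair differ at some number $m\ge1$
of positions. Then (\ref{eq:CH}) is at least $\kappa m$, and it takes
finitely many values for each $m$. So the minimum is attained and is
positive. It plays the role of the minimum distance in Forney's analysis
of intersymbol interference \cite{Forney}. Lemma~\ref{lem:rigid} lets us
avoid summing over all two-dimensional error patterns.

\begin{theorem}[Weighted sums at small distortion]\label{thm:small}
For every weighted-sum sensor and all $J,b$, as $D\to0$,
\begin{equation}\label{eq:small}
\frac1{C(D)}=\frac{\ln(1/D)}{\ce}+O\big(\ln\ln(1/D)\big).
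\end{equation}
The constant $\ce$ does not depend on $J$ or $b$. The implied constant
may depend on them and on the sensor.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:exact}, $1/C(D)=\inf\{\alpha:\du(\alpha)<D\}$. Since
$\du$ is nonincreasing, it suffices to find a constant $K$ such that, for
large $\alpha$,
\begin{equation}\label{eq:twosided}
\alpha^{-K}e^{-\alpha\ce}\le\du(\alpha)\le\alpha^Ke^{-\alpha\ce}.
\end{equation}

We begin with the upper bound. Apply Lemma~\ref{lem:rigid} with
$m_0=\lceil\ce/\kappa\rceil$, and put $L=\lceil\alpha\ce/a\rceil$. A
binary pattern $\boldsymbol f$ on $B_{L+c}$ with outputs $\boldsymbol x$
on $B_L$ has likelihood
$\cl(\boldsymbol f)=\prod_{h\in B_L}\prod_yW(y|x_h)^{N_{h,y}}$, which
depends only on $\boldsymbol x$. Almost surely $\cl(\bF)>0$. Apply
Markov's inequality to $(\cl(\boldsymbol f)/\cl(\bF))^{1-s}$ and use the
Poisson generating function. After optimizing $s$, we get
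\begin{equation}\label{eq:pair}
\Pr[\cl(\boldsymbol f)\ge\cl(\bF)\,|\,\bF]
\le e^{-\alpha\ce(\bX_{B_L},\boldsymbol x)}.
\end{equation}

Estimate $F_0$ by the central bit of a pattern $\hat{\boldsymbol f}$ that
maximizes $\cl$, and suppose that this bit is wrong. Let $u$ equal
$\hat{\boldsymbol f}-\bF$ on the cluster of $0$ in the support of that
difference, and zero elsewhere. Each coverage meets at most one cluster,
so
\[
\cl(\hat{\boldsymbol f})\,\cl(\bF)
=\cl(\bF+u)\,\cl(\hat{\boldsymbol f}-u)
\le\cl(\bF+u)\,\cl(\hat{\boldsymbol f}).
\]
Hence $\cl(\bF+u)\ge\cl(\bF)$. Let $m$ be the number of positions of $B_L$
where $\Psi u\ne0$, and put $\nu=|\cx||B_L|=O(\alpha^2)$. There are three
possibilities.
\begin{itemize}
\item $m>m_0$. At most $\nu^m$ output arrays differ from $\bX_{B_L}$ at
$m$ positions. By (\ref{eq:pair}), this case has probability at most
$\sum_{m>m_0}(\nu e^{-\alpha\kappa})^m\le\nu^{m_0}e^{-\alpha\ce}$ for
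large $\alpha$.
\item $m\le m_0$, and $u$ is supported in $B_{L-c}$. Then all outputs
changed by $u$ lie in $B_L$, so the divergence in (\ref{eq:pair}) is at
least $\ce$. A union bound over output arrays gives probability at most
$(1+\nu)^{m_0}e^{-\alpha\ce}$.
\item $m\le m_0$, and $u$ is not supported in $B_{L-c}$. Then
$\mathcal B_L$ occurs, which has probability at most
$e^{-aL}\le e^{-\alpha\ce}$.
\end{itemize}
These bounds are uniform in $\mu$, and the upper bound follows.

For the lower bound, take a pair $\boldsymbol f,\boldsymbol f'$ that
attains $\ce$, translated so that $f_0\ne f'_0$. Its outputs
$\boldsymbol x,\boldsymbol x'$ differ at $m$ positions. Let $A$ be the
union of the coverages that meet $\{h:f_h\ne f'_h\}$. Given $\bF_{A^c}$,
each of the patterns $\boldsymbol f_A,\boldsymbol f'_A$ has probability at
least $(1-\rho)^{|A|}$. They induce the same distribution of counts except
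at those $m$ positions, where we call the two distributions $P$ and $P'$.
For any vector $\boldsymbol n$ of counts at those positions, it follows
that
\begin{equation}\label{eq:twopoint}
\du_\mu(\alpha)\ge(1-\rho)^{|A|}
\min\{P(\boldsymbol n),P'(\boldsymbol n)\}.
\end{equation}
Index the counts by $i=(h,y)$, and put $p_i=W(y|x_h)$ and $p'_i=W(y|x'_h)$.
Let $t_i(s)=p_i^s(p'_i)^{1-s}$ if $p_ip'_i>0$, and $t_i(s)=0$ otherwise.
Let $s$ minimize $G(s)=\sum_it_i(s)$ on $[0,1]$, so that $\ce=m-G(s)$, and
take $n_i=\lfloor\alpha t_i(s)\rfloor$. By Stirling's formula,
\begin{align*}
-\ln P(\boldsymbol n)
&=\alpha\sum_i\Big(p_i-t_i+t_i\ln\frac{t_i}{p_i}\Big)+O(\ln\alpha)
=\alpha\big(\ce-(1-s)G'(s)\big)+O(\ln\alpha),\\
-\ln P'(\boldsymbol n)&=\alpha\big(\ce+sG'(s)\big)+O(\ln\alpha),
\end{align*}
where a logarithmic term is zero if $t_i=0$. At a minimizer on $[0,1]$ we
have $(1-s)G'(s)\ge0$ and $sG'(s)\le0$. Substitution in
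(\ref{eq:twopoint}) completes the proof of (\ref{eq:twosided}).
\end{IEEEproof}

\section{Capacity examples}\label{sec:examples}

\emph{Comparison with the earlier bound:} The bound $C_{LB}(D)$ of
\cite{RNK05} is a minimum of ratios, taken over joint distributions
$\lambda$ of two local patterns with distortion above $D$. The numerator
is the divergence between $P(x)W(y|x)$ and
$P(x)\sum_{x'}P^\lambda(x'|x)W(y|x')$. The denominator is the conditional
entropy of the second pattern given the first, plus
$\sum_t(\phi_j(t)-\phi^*(t))\ln\phi^*(t)$. Here $\phi^*$ and $\phi_j$ are
the five-point marginals of the first and second patterns, and $\phi^*$ is
fixed and positive.

Suppose that all entries of $W$ are positive. Fix any admissible
distribution of the first pattern, and obtain the second by flipping its
bits independently with probability $d=2D$. The two conditional
distributions of $y$ differ by at most $|\cs|d$ in each entry. Bounding
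the divergence by the $\chi^2$ distance, the numerator is at most
$|\cy||\cs|^2d^2/\min W$. The denominator is at least $h(d)-O(d)$, where
$h$ is the binary entropy. Therefore
\[
C_{LB}(D)=O\big(D/\ln(1/D)\big).
\]
For weighted sums, Theorem~\ref{thm:small} gives $C(D)\sim\ce/\ln(1/D)$.
The earlier bound is thus at most a fraction $O(D)$ of the capacity.

\emph{Sensors of range zero:} In the example of \cite{RNK05}, a sensor
reports one bit, flipped with probability $0.1$, and a parameter
$p\in(0,1)$ controls the structure of the field. Here
$\ce=1-2\sqrt{0.09}=0.4$, so $C(D)\sim0.4/\ln(1/D)$ for every $p$. Spatial
structure therefore leaves the leading term at small distortion
unchanged. For the uniform field, $p=1/2$, majority voting at each
position is optimal, and
\[
\du(\alpha)=\Pr[N_1<N_2]+\tfrac12\Pr[N_1=N_2]\le\tfrac12e^{-0.4\alpha},
\]
where $N_1,N_2$ are independent Poisson variables with means $0.9\alpha$
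and $0.1\alpha$. At $D=0.01$, ten sensors per position suffice. In the
earlier bound, let $d$ decrease to $0.01$ in the choice above. The
numerator becomes the divergence between Bernoulli distributions with
parameters $0.1$ and $0.108$, which is below $3.4\times10^{-4}$. The
denominator becomes $5h(0.01)>0.28$. That bound thus asks for more than
$800$ sensors per position.

\emph{Counting sensors of range one:} Let a sensor count the targets at
its position and its four neighbors. With probability $\theta<5/6$ it
reports one of the five wrong counts, chosen uniformly. By symmetry
$s=1/2$ is optimal in (\ref{eq:CH}). So $\ce$ equals
$\kappa=(\sqrt{1-\theta}-\sqrt{\theta/5})^2$ times the least number of
nonzero entries of $\Psi u$, over nonzero $u$ with finite support and
values in $\{-1,0,1\}$.

A single flipped bit gives five entries, and fewer are impossible. Regard
$\Psi u$ as the product of a Laurent polynomial $u(\xi,\zeta)$ with
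$w=1+\xi+\xi^{-1}+\zeta+\zeta^{-1}$. Its Newton polygon is the Minkowski
sum of those of the factors. It thus has four diagonal sides, and the
coefficients at its vertices are $\pm1$. If the product had only four
terms, they would be the corners of a rectangle. Their sum $5u(1,1)$ would
have to be zero, so the product would be a signed monomial times
$(1\pm(\xi\zeta)^i)(1\pm(\xi/\zeta)^j)$, with $i,j\ge1$. But this does not
vanish at $\zeta=1$, $\xi=(\sqrt5-3)/2$, where $w$ does. Hence
$\ce=5\kappa$. For $\theta=0.1$ this is about $3.26$, so as $D\to0$ these
sensors have about eight times the capacity of those in the previous
example, for every field (\ref{eq:ising}).

\emph{Dependence on the grid size:} Our last example modifies a
construction in \cite{RvH}. Take $J=b=0$, no noise, and a disc of radius
$2$ as coverage. Let $\mathcal K$ be the group of the four fields that are
constant on columns and whose column values satisfy
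$z_{i-1}+z_i+z_{i+1}=0$ modulo $2$. They have period $3$, and two adjacent
columns determine them. Let $\Psi$ report the covered pattern modulo
$\mathcal K$. Adding an element of $\mathcal K$ preserves both $\mu$ and
$\bX$. Thus $\du\equiv D_0=1/2$, and $C_-(D)=0$ for $D\le1/2$.

Fix $D\le1/3$. If $3$ divides $k$, the fields fall into indistinguishable
groups of four at mutual distance $2k^2/3$, so $P_e\ge3/4$ at every rate.
Suppose instead that $3$ does not divide $k$. Take a Poisson network of
large density, and extend it periodically to the plane. Positions of the
torus are vacant independently with probability $e^{-\alpha}$. By counting
paths, with probability tending to one every vacant component (with
diagonal adjacency) has diameter below $\sqrt k$. By counting circuits, a
given position is vacant or enclosed by a vacant circuit of diameter below
$\sqrt k$ with probability less than $D/2$, if $\alpha$ is large. These
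events have range $O(\sqrt k)$, so by Chebyshev's inequality they occur at
fewer than $Dk^2$ positions, with probability tending to one. By planar
duality, the other positions form a connected periodic set of occupied
positions. Sensors at adjacent positions share two adjacent columns. On
the union of the coverages of this set, the difference between $\bF$ and
any field consistent with the reports is therefore a single element of
$\mathcal K$. That element has periods $3$ and $k$, so it is zero. By
(\ref{eq:poisson}), $P_e\to0$ along these $k$ at all small rates.

Thus, for general sensors, the bound in Theorem~\ref{thm:general}(b)
cannot be replaced by a positive constant, and the strong converse in
Theorem~\ref{thm:exact} needs a hypothesis on the sensor.

\begin{thebibliography}{99}

\bibitem{RNK05}
Y.~Rachlin, R.~Negi, and P.~Khosla, ``Sensing capacity for Markov random
fields,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2005,
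arXiv:cs/0508054.

\bibitem{RNK04}
Y.~Rachlin, R.~Negi, and P.~Khosla, ``Sensing capacity for target
detection,'' in \emph{Proc. IEEE Inform. Theory Workshop}, 2004.

\bibitem{RNKIPSN}
Y.~Rachlin, R.~Negi, and P.~Khosla, ``Sensing capacity for discrete sensor
network applications,'' in \emph{Proc. Int. Symp. Inform. Processing in
Sensor Networks}, 2005.

\bibitem{RNK11}
Y.~Rachlin, R.~Negi, and P.~Khosla, ``The sensing capacity of sensor
networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011,
arXiv:0901.2094.

\bibitem{AZS}
S.~Aeron, M.~Zhao, and V.~Saligrama, ``On sensing capacity of sensor
networks for the class of linear observation, fixed SNR models,''
arXiv:0704.3434, 2007.

\bibitem{DUDE}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger,
``Universal discrete denoising: known channel,'' \emph{IEEE Trans. Inform.
Theory}, vol.~51, 2005.

\bibitem{EM}
A.~El Alaoui and A.~Montanari, ``On the computational tractability of
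statistical estimation on amenable graphs,'' arXiv:1904.03313, 2019.

\bibitem{RvH}
P.~Rebeschini and R.~van Handel, ``Phase transitions in nonlinear
filtering,'' \emph{Electron. J. Probab.}, vol.~20, 2015, arXiv:1401.6450.

\bibitem{FO}
H.~F\"ollmer and S.~Orey, ``Large deviations for the empirical field of a
Gibbs measure,'' \emph{Ann. Probab.}, vol.~16, pp.~961--977, 1988.

\bibitem{Georgii}
H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de
Gruyter, 2011.

\bibitem{FV}
S.~Friedli and Y.~Velenik, \emph{Statistical Mechanics of Lattice
Systems}, Cambridge University Press, 2017.

\bibitem{GH}
H.-O. Georgii and Y.~Higuchi, ``Percolation and number of phases in the
two-dimensional Ising model,'' \emph{J. Math. Phys.}, vol.~41, 2000,
arXiv:math/9907186.

\bibitem{CGMS}
F.~Cesi, G.~Guadagni, F.~Martinelli, and R.~H. Schonmann, ``On the
two-dimensional stochastic Ising model in the phase coexistence region
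near the critical point,'' \emph{J. Stat. Phys.}, vol.~85, 1996.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8,
1958.

\bibitem{vdB}
J.~van den Berg, ``A uniqueness condition for Gibbs measures, with
application to the 2-dimensional Ising antiferromagnet,'' \emph{Comm.
Math. Phys.}, vol.~152, 1993.

\bibitem{AS}
E.~Abbe and C.~Sandon, ``Community detection in general stochastic block
models: fundamental limits and efficient algorithms for recovery,'' in
\emph{Proc. IEEE Symp. Foundations of Computer Science}, 2015.

\bibitem{Forney}
G.~D. Forney, Jr., ``Maximum-likelihood sequence estimation of digital
sequences in the presence of intersymbol interference,'' \emph{IEEE Trans.
Inform. Theory}, vol.~18, 1972.

\end{thebibliography}

\end{document}
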